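# A Short Proof that IEF1 and fPO Allocations of Additive Mixed Manna Exist

Claude

*Autonomous unpublished manuscript*

## Abstract

Fairness and efficiency are difficult to reconcile when indivisible items can have positive, negative, or zero values. Barman and Verma proved that, under additive valuations, such a mixed manna always has an allocation that is introspectively envy-free up to one item (IEF1) and fractionally Pareto efficient (fPO). Their proof perturbs the instance, applies the Knaster–Kuratowski–Mazurkiewicz (KKM) theorem, runs an augmenting algorithm on a forest, and takes a limit of instances.

We give a short proof of the same theorem, for any number of agents and arbitrary real additive valuations, using no external result except the KKM theorem. The main idea is to round each agent's welfare weight with a different offset for each item. A small increase of all the weights then improves an agent's outcome on at most one item, and a single extremal choice yields the allocation. No perturbed instance, forest, or augmenting algorithm is needed. For additive valuations, the argument also gives the extrospective version of the theorem and the versions with positive entitlements.

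## 1 Introduction

A basic question in fair division is whether fairness must cost efficiency. For divisible goods with additive valuations it need not: some allocation is both envy-free and Pareto efficient [Var74]. With indivisible items envy can be unavoidable, so one asks for envy-freeness up to one item (EF1). For additive goods, EF1 is compatible with Pareto efficiency [CKM+19] and even with fPO [BKV18]. Mahara [Mah25] proved that EF1 and fPO are also compatible for additive chores.

Once values of both signs are present, there may be no EF1 and fPO allocation [MS26]. Barman and Verma [BV25] showed that a variant of EF1 can always be attained together with fPO. In an IEF1 allocation, each agent would envy nobody after adding at most one item to its own bundle or dropping one from it. For chores this is EF1, so their theorem contains Mahara's. This paper gives a much shorter proof of their theorem.

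### 1.1 Our Results

All statements concern indivisible items and additive valuations with arbitrary real values. The statements are due to Barman and Verma, and our contribution is the proof.

- **Main Result.** Every instance has an IEF1 and fPO allocation (Theorem 1). Sections 4–6 contain the whole proof.
- With the inequalities reversed, the argument gives an fPO allocation that is extrospectively envy-free up to one item (Theorem 7).
- Both results hold for agents with arbitrary positive entitlements (Theorem 8).

### 1.2 Our Techniques

The proofs in [Mah25, BV25] give every agent a weight and assign each item to an agent with the largest weighted value for it. The KKM theorem supplies weights at which each agent has the highest weighted utility under *some* way of breaking ties. The difficulty is that the $n$ resulting allocations can be far apart. Both papers perturb the values so that the ties form a forest, build one allocation on that forest, and then remove the perturbation. Two ideas replace these steps.

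**Staggered Rounding.** We hold an auction in which an agent $i$ of weight $z_i$ bids $\lfloor z_i+t/m\rfloor\, v_i(t)$ for item $t\in\{1,\dots,m\}$. As the weight grows, the agent's bids change one at a time. Now lower all the KKM weights slightly and call the auction's outcome $\mathcal B$. In the allocation that KKM provides for agent $i$, that agent does better than in $\mathcal B$ on at most one item.

**One Extremal Choice.** Among the allocations that nearly maximize weighted value item by item, we minimize the highest score, which is a shifted weighted utility. Subject to that, we stay as close to $\mathcal B$ as possible. A two-case argument shows that the result is IEF1. It is exactly fPO because, on a suitable scale, the rounding error is smaller than the gain available from any allocation that is not fPO.

| Task | Proof in [BV25] | This proof |
|---|---|---|
| Zeros and mixed signs | Reduction to three item types; auxiliary good | A "$+1$" in each score |
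| Ties | Random perturbation, cycle condition, forest lemma | Lemma 4 |
| From $n$ allocations to one | Tree algorithm with invariants and a potential | One extremal choice |
| Exact IEF1 and fPO | Two transfer lemmas, LP duality, limit of instances | Lemma 2 |

**Ideas Taken from Earlier Work.** Applying KKM to welfare weights for indivisible items is due to Igarashi and Meunier [IM25] and, independently, Barman et al. [BHSS25]. Our scores are a form of the bundle prices of [BKV18], and comparing such prices inside the KKM sets is Mahara's idea [Mah25]. From [BV25] we keep the min–max threshold and the observation that moving a contested item helps one agent and hurts the other. Our "$+1$" does the job of their auxiliary goods.

Three further ingredients have precedents. The staggered floors are those of Hermite's identity. Sperner arguments in which each step shifts very little were used for connected EF1 allocations in [BCF+22]. Merging a solution that meets upper bounds with one that meets lower bounds is in the spirit of the Mendelsohn–Dulmage theorem [MD58].

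### 1.3 Additional Related Work

**Other Relaxations of EF1.** Lin et al. [LLTZ26] show that fPO is compatible with weighted envy-freeness up to one transfer for additive mixed manna. They use added items, a perturbed welfare problem, KKM, a tie-breaking potential, and a limit.

**Computation.** Shah [Sha27] proves that finding an EF1 and fPO allocation of additive chores is PPAD-complete, and adapts Mahara's argument for membership. That paper also reports an earlier result of Shah on fPO together with IXEF1, a criterion that combines IEF1 with its extrospective counterpart. This result appears to contain Theorem 1. We know it only through the account in [Sha27], so our comparison of proofs does not cover it.

## 2 Preliminaries

**Fair Division Instance.** There are $n\ge1$ agents and $m\ge1$ items, indexed by $[n]$ and $[m]$. Agent $i$ has a value $v_i(t)\in\mathbb R$ for item $t$, and $v_i(S)=\sum_{t\in S}v_i(t)$ for $S\subseteq[m]$. We write $\triangle$ for symmetric difference and $\mathbf 1$ for the all-ones vector. Vectors are compared coordinatewise.

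**Allocation.** An allocation $\mathcal A=(A_1,\dots,A_n)$ partitions $[m]$ into $n$ possibly empty bundles. A fractional allocation $\mathcal X$ consists of numbers $X_{i,t}\ge0$ with $\sum_iX_{i,t}=1$ for every $t$. It gives agent $i$ the value $v_i(X_i)=\sum_tX_{i,t}v_i(t)$.

**Fairness and Efficiency.** Put $v_i^+(S)=\max\{v_i(S\triangle T): T\subseteq[m],\ |T|\le1\}$.

**Definition 1 (IEF1).** An allocation $\mathcal A$ is *introspectively envy-free up to one item* if $v_i^+(A_i)\ge v_i(A_j)$ for all agents $i,j$.

**Definition 2 (fPO).** A fractional allocation $\mathcal X$ *dominates* $\mathcal A$ if $v_i(X_i)\ge v_i(A_i)$ for all $i$, with at least one strict inequality. An allocation is *fractionally Pareto efficient* if no fractional allocation dominates it.

**Comparing Allocations Item by Item.** The set of items on which agent $i$ does better in $\mathcal A$ than in $\mathcal B$ is
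$$G_i(\mathcal A,\mathcal B)=\{t\in[m]: v_i(A_i\cap\{t\})>v_i(B_i\cap\{t\})\}.$$
It consists of the items of $A_i\setminus B_i$ that $i$ values positively and the items of $B_i\setminus A_i$ that $i$ values negatively. Toggling these items in $B_i$ gives $i$ the better of the two outcomes on every item. Hence
$$|G_i(\mathcal A,\mathcal B)|\le1\quad\Longrightarrow\quad v_i^+(B_i)\ge v_i(A_i).\tag{1}$$

## 3 IEF1 and fPO Allocations for Mixed Manna

**Theorem 1** (Barman and Verma [BV25]). *For any finite sets of agents and indivisible items, and any additive valuations with real values, some allocation is both IEF1 and fPO.*

**Proof Structure.** Section 4 reduces the theorem to finding an *admissible* allocation in which every agent is within one item of the highest *score*. Section 5 applies the KKM theorem to the staggered auction to find the weights. Section 6 selects the allocation.

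## 4 Sufficiency of Admissible Allocations

Multiplying all values by one positive constant affects neither IEF1 nor fPO. We may therefore assume the following.

- **(S1)** If $v_i(S)>v_i(T)$, then $v_i(S)\ge v_i(T)+1$. In particular, $|v_i(t)|\ge1$ whenever $v_i(t)\ne0$.
- **(S2)** Every allocation that is not fPO is dominated by a fractional allocation in which some agent gains at least $1$.

Indeed, fix one dominating fractional allocation for each of the finitely many allocations that are not fPO. The two conditions then ask only that finitely many positive numbers be scaled up to at least $1$.

After scaling, set
$$V=\max_{i,t}|v_i(t)|,\qquad K=4mV+2.$$
A *weight vector* is a point $w\in[K,\infty)^n$.

**Definition 3.** Let $w$ be a weight vector. Agent $j$ is *eligible* for item $t$ if
$$w_jv_j(t)>w_iv_i(t)-K/m\qquad\text{for all } i\in[n].\tag{2}$$
An allocation is *$w$-admissible* if the owner of each item is eligible for it. The *$w$-score* of agent $i$ in an allocation $\mathcal A$ is $w_i\,(v_i(A_i)+1)$.

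**Lemma 2.** *Let $w$ be a weight vector, and let $\mathcal A$ be a $w$-admissible allocation with highest $w$-score $\tau$. Then $\mathcal A$ is fPO. If $w_i(v_i^+(A_i)+1)\ge\tau$ for every agent $i$, then $\mathcal A$ is also IEF1.*

*Proof.* By (2), every fractional allocation $\mathcal X$ satisfies
$$\sum_iw_iv_i(X_i)\le\sum_t\max_iw_iv_i(t)<\sum_iw_iv_i(A_i)+K.$$
If $\mathcal A$ were not fPO, the fractional allocation in (S2) would raise the weighted sum by at least $\min_iw_i\ge K$, a contradiction.

Next, let $S$ be a possibly empty set of items for which $j$ is eligible. Summing (2) over $S$ gives, for every $i$,
$$w_iv_i(S)<w_jv_j(S)+K\le w_j(v_j(S)+1).\tag{3}$$
Taking $S=A_j$, we get $w_iv_i(A_j)<\tau\le w_i(v_i^+(A_i)+1)$. Thus $v_i(A_j)<v_i^+(A_i)+1$, and (S1) gives $v_i(A_j)\le v_i^+(A_i)$. ∎

The next lemma provides the boundary condition for the KKM theorem.

**Lemma 3.** *Let $w$ be a weight vector with $w_h\ge Kw_b$. In every $w$-admissible allocation $\mathcal A$, agent $h$ has a strictly higher $w$-score than agent $b$.*

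*Proof.* If $v_h(t)<0$, then (S1) gives
$$w_hv_h(t)\le-Kw_b\le-(V+1)w_b\le w_bv_b(t)-K,$$
so $h$ is not eligible for $t$. Hence $v_h(A_h)\ge0$, and the score of $h$ is at least $w_h\ge Kw_b$. The score of $b$ is at most $(mV+1)w_b<Kw_b$. ∎

## 5 Applying the KKM Theorem

### 5.1 The Staggered Auction

For $z\in[1,\infty)^n$, let agent $i$ bid
$$\left\lfloor z_i+\frac tm\right\rfloor v_i(t)$$
for item $t\in[m]$. Each item goes to its highest bidder, even if all bids are negative, with ties broken in favor of the smallest index. Denote the resulting allocation by $\mathcal R(z)$.

**Lemma 4.**

*(a) If $w$ is a weight vector and $\|z-w\|_\infty\le1$, then $\mathcal R(z)$ is $w$-admissible.*

*(b) If $\mathbf 1\le z\le z'\le z+\frac1m\mathbf 1$, then $|G_i(\mathcal R(z'),\mathcal R(z))|\le1$ for every agent $i$.*

*Proof.* (a) Since $K\ge2$, we have $z\ge\mathbf 1$. The multiplier $\lfloor z_i+t/m\rfloor$ is within $2$ of $w_i$, so the bid is within $2V$ of $w_iv_i(t)$. The winner $j$ of item $t$ therefore has $w_jv_j(t)\ge w_iv_i(t)-4V$ for all $i$. This implies (2), because $4V<K/m$.

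(b) Agent $i$'s multiplier for $t$ differs at $z$ and $z'$ only if the interval $(z_i+\frac tm,\ z_i+\frac{t+1}m]$ contains an integer. These $m$ intervals partition a half-open interval of length one. So $i$'s bid changes on at most one item.

Let $t$ be an item on which $i$'s bid does not change. From $z$ to $z'$, every bid for $t$ keeps its sign and does not decrease in absolute value.

- Suppose $v_i(t)>0$ and $i$ loses $t$ at $z$. The winning bid is then positive and does not fall, so $i$ also loses $t$ at $z'$.
- Suppose $v_i(t)<0$ and $i$ wins $t$ at $z$. All bids are then negative and do not rise, so $i$ also wins $t$ at $z'$.

Thus $i$ neither acquires $t$ when it is valued positively nor sheds $t$ when it is valued negatively. That is, $t\notin G_i(\mathcal R(z'),\mathcal R(z))$. ∎

### 5.2 Finding the Weights

We work on the simplex
$$W=\Big\{w\in[K,\infty)^n:\ \sum_iw_i=nK^2\Big\}.$$
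It is the image of the standard simplex under the affine bijection $x\mapsto K\mathbf 1+n(K^2-K)x$. In these coordinates the KKM theorem reads as follows.

**Theorem 5** ([KKM29]). *Let $C_1,\dots,C_n\subseteq W$ be closed. Suppose that for every $z\in W$ there is an $i$ with $z_i>K$ and $z\in C_i$. Then $\bigcap_iC_i\neq\emptyset$.*

**Lemma 6.** *There are a weight vector $w$ and $w$-admissible allocations $\mathcal B,\mathcal A^{(1)},\dots,\mathcal A^{(n)}$ such that, for every agent $i$:*

*(i) agent $i$ has a highest $w$-score in $\mathcal A^{(i)}$;*

*(ii) $|G_i(\mathcal A^{(i)},\mathcal B)|\le1$.*

*Proof.* Let $D_i$ be the set of $z\in W$ such that $i$ has a highest $z$-score in $\mathcal R(z)$. These sets cover $W$. Moreover, $z\in D_i$ forces $z_i>K$. Indeed, some agent $h$ has $z_h\ge K^2$, and if $z_i=K$ then $h$ outscores $i$ by Lemmas 4(a) and 3. Theorem 5 therefore gives a point $w$ in the closure of every $D_i$.

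Put $u=w-\frac1{2m}\mathbf 1$ and $\mathcal B=\mathcal R(u)$. By Lemma 4(a), $\mathcal B$ is $w$-admissible.

Fix $i$. As there are finitely many allocations, some sequence in $D_i$ converges to $w$ and has a constant auction outcome. Call this outcome $\mathcal A^{(i)}$. The scores in a fixed allocation are continuous in the weights, which gives (i). Some term $z$ of the sequence satisfies $u\le z\le u+\frac1m\mathbf 1$. By Lemma 4, $\mathcal A^{(i)}=\mathcal R(z)$ is $w$-admissible and satisfies (ii). ∎

## 6 Main Result: Selecting the Allocation

*Proof of Theorem 1.* Take $w,\mathcal B,\mathcal A^{(1)},\dots,\mathcal A^{(n)}$ from Lemma 6. Scores and admissibility now refer to this $w$.

Choose an admissible allocation $\mathcal A$ whose highest score $\tau$ is as small as possible. Subject to that, let as many items as possible have the same owner in $\mathcal A$ and $\mathcal B$. By Lemma 2, it suffices to show that every agent $i$ satisfies
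$$w_i(v_i^+(A_i)+1)\ge\tau.\tag{4}$$

*Case I: $G_i(\mathcal B,\mathcal A)=\emptyset$.* Agent $i$ does at least as well in $\mathcal A$ as in $\mathcal B$ on every item. Hence $G_i(\mathcal A^{(i)},\mathcal A)\subseteq G_i(\mathcal A^{(i)},\mathcal B)$, and the latter set has at most one element. By (1),
$$w_i(v_i^+(A_i)+1)\ge w_i\big(v_i(A^{(i)}_i)+1\big).$$
The right side is the highest score in the admissible allocation $\mathcal A^{(i)}$, so it is at least $\tau$.

*Case II: some item $t$ lies in $G_i(\mathcal B,\mathcal A)$.* Then $v_i(t)\ne0$, and $t$ has different owners in $\mathcal A$ and $\mathcal B$. One of them is $i$; call the other $j$. Both are eligible for $t$, so
$$|w_iv_i(t)-w_jv_j(t)|<K\le|w_iv_i(t)|.$$
Thus $v_i(t)$ and $v_j(t)$ have the same sign.

Form $\mathcal A'$ from $\mathcal A$ by giving $t$ to its owner in $\mathcal B$. The move raises the score of $i$, hence lowers that of $j$, and changes no other score. The allocation $\mathcal A'$ is admissible and agrees with $\mathcal B$ on more items than $\mathcal A$ does. By the choice of $\mathcal A$, some score in $\mathcal A'$ exceeds $\tau$, and it can only be the score of $i$. Since $A'_i=A_i\triangle\{t\}$, inequality (4) follows. ∎

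## 7 Conclusion and Future Work

For additive mixed manna, IEF1 and fPO follow from one application of the KKM theorem and one extremal choice. Staggered rounding does the work previously done by non-degeneracy and forests. It would be interesting to know whether it can also simplify existence proofs under constraints on the bundles, where items cannot be auctioned independently.

## Appendix A: XEF1 and fPO for Mixed Manna

The appendices are not needed for Theorem 1. An allocation $\mathcal A$ is *extrospectively envy-free up to one item* (XEF1) if for all $i,j$ there is a set $T\subseteq[m]$ with $|T|\le1$ and $v_i(A_i)\ge v_i(A_j\triangle T)$.

**Theorem 7** ([BV25]). *For indivisible items and any additive valuations with real values, some allocation is both XEF1 and fPO.*

*Proof.* For $y\in W$, define a weight vector by $z(y)_i=nK^3/y_i$. Let $D_i$ be the set of $y\in W$ such that $i$ has a lowest $z(y)$-score in $\mathcal R(z(y))$. If $y_i=K$, pick $b$ with $y_b\ge K^2$. Then $z(y)_i\ge Kz(y)_b$, so $y\notin D_i$ by Lemmas 4(a) and 3. Theorem 5 thus gives a point $y^*$ in the closure of every $D_i$.

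Put $w=z(y^*)$ and $\mathcal B=\mathcal R(w+\frac1{2m}\mathbf 1)$. For each $j$, take a sequence in $D_j$ that converges to $y^*$ and has a constant auction outcome $\mathcal A^{(j)}$. By continuity, $j$ has a lowest $w$-score in $\mathcal A^{(j)}$. By Lemma 4, all these allocations are $w$-admissible and $|G_j(\mathcal B,\mathcal A^{(j)})|\le1$.

Choose a $w$-admissible $\mathcal A$ whose lowest score $\tau$ is as large as possible and which, subject to that, agrees with $\mathcal B$ on as many items as possible. It is fPO by Lemma 2. For each $j$ we find a set $T$ with $|T|\le1$ such that $j$ is eligible for every item of $A_j\triangle T$ and
$$w_j(v_j(A_j\triangle T)+1)\le\tau.$$

*Case I: $G_j(\mathcal A,\mathcal B)=\emptyset$.* Take $T=G_j(\mathcal A,\mathcal A^{(j)})$, which is contained in $G_j(\mathcal B,\mathcal A^{(j)})$. The set $A_j\triangle T$ lies in $A_j\cup A^{(j)}_j$ and gives $j$ the worse of the two outcomes on each item. Its score is therefore at most the lowest score in $\mathcal A^{(j)}$, which is at most $\tau$.

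*Case II: some $t$ lies in $G_j(\mathcal A,\mathcal B)$.* Give $t$ to its owner in $\mathcal B$. This lowers the score of $j$. By the sign argument of Section 6, it raises the score of the other agent involved. The new allocation is admissible and closer to $\mathcal B$, so one of its scores is below $\tau$. That score is $j$'s, and we take $T=\{t\}$.

For every $i$, inequality (3) now gives $w_iv_i(A_j\triangle T)<\tau\le w_i(v_i(A_i)+1)$. By (S1), $v_i(A_j\triangle T)\le v_i(A_i)$. ∎

## Appendix B: Unequal Entitlements

Let agent $i$ have entitlement $e_i>0$. Weighted IEF1 requires $v_i^+(A_i)/e_i\ge v_i(A_j)/e_j$ for all $i,j$. Weighted XEF1 requires, for all $i,j$, a set $T$ with $|T|\le1$ and $v_i(A_i)/e_i\ge v_i(A_j\triangle T)/e_j$.

**Theorem 8** (stated in [BV25]). *For indivisible items, additive valuations with real values, and positive entitlements, there is a weighted IEF1 and fPO allocation. There is also a weighted XEF1 and fPO allocation.*

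*Proof.* Normalize $\min_ie_i=1$ and let $E=\max_ie_i$. Scale the values so that (S1) and (S2) hold and any two distinct numbers of the form $v_i(S)/e_j$ differ by at least $1$. Take $K=E(4mV+2)$, and divide the score of agent $i$ by $e_i$.

Inequality (3), the fPO part of Lemma 2, and Lemma 4 keep their proofs. In Lemma 3, the score of $h$ is now at least $w_h/E\ge(4mV+2)w_b$, which still exceeds that of $b$. The KKM and selection steps otherwise use only that each score is continuous in the weights and strictly increasing in the agent's own value. Together with (3), the two constructions therefore give, respectively,
$$\frac{v_i(A_j)}{e_j}<\frac{\tau}{w_i}\le\frac{v_i^+(A_i)+1}{e_i}\qquad\text{and}\qquad\frac{v_i(A_j\triangle T)}{e_j}<\frac{\tau}{w_i}\le\frac{v_i(A_i)+1}{e_i}.$$
Since $1/e_i\le1$, the scaling turns these into the required inequalities. ∎
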